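# Self-Preconditioned Quasi-Newton Updates: Positive Definite Multisecant Estimates That Are Robust in Every Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric multisecant update of Scieur, Liu, Pumir and Boumal fits a matrix to several secant equations by regularized least squares. The fit can be indefinite, and it depends on a preconditioner whose ideal value is the unknown Hessian. We ask whether the estimate can be its own preconditioner. For arbitrary data, exactly one positive definite matrix has this property. It is affine invariant, is computed from an $m\times m$ equation for $m$ secants, and has DFP and BFGS as limits. Our main result is that it obeys an exact analogue of the error identity of the ideally preconditioned fit, for all candidate Hessians at once. We deduce noise bounds free of the condition number, global and superlinear convergence for every finite memory, and a Newton-like rate with unit steps under adversarial gradient errors.

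## 1 Introduction

A quasi-Newton method minimizes a smooth function $f:\mathbb R^d\to\mathbb R$ by moving along $-B_k^{-1}\nabla f(x_k)$, where $B_k$ is a Hessian estimate built from gradients. Let the columns of $S,Y\in\mathbb R^{d\times m}$ hold $m$ differences of iterates and the matching differences of gradients. The secant equations $BS=Y$ have a symmetric solution only if $S^TY$ is symmetric (Schnabel, 1983). For $m\ge2$, this typically fails once $f$ is not quadratic or the gradients are noisy.

Scieur et al. (2021) therefore impose the equations in the least-squares sense. Given a reference matrix $B_{\rm ref}\succ0$, a parameter $\lambda>0$ and a preconditioner $W\succ0$, their Type-I estimate with two-sided weighting is

$$F(W)=\operatorname*{argmin}_{B=B^T}\ \|W^{-1/2}(BS-Y)\|^2+\frac\lambda2\|W^{-1/2}(B-B_{\rm ref})W^{-1/2}\|^2. \tag{1}$$

They analyze $W=I$ and point out three difficulties. The estimate can be indefinite, its inverse has no robustness guarantee, and the choice $WS=Y$ behind DFP and BFGS is no longer available.

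The choice of $W$ matters even for exact data. Take the Hessian $Q=\operatorname{diag}(\kappa,1)$, the good reference $B_{\rm ref}=Q/2$, and $S=(1,1)^T$, $Y=QS$. As $\lambda\to0$, the lower right entry of $F(I)$ tends to $(7-\kappa)/8$. One would like to use $W=Q$, but $Q$ is the matrix being estimated. We show that solving $W=F(W)$ resolves all three difficulties.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. For $M\succ0$ we set $\|A\|_M=\|M^{1/2}A\|$. The matrices $S,Y$ are the $\Delta X,\Delta G$ of Scieur et al. For $A,B\succ0$, the log-determinant divergence is

$$\Psi(A,B)=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-d .$$

It is the sum of $\nu-1-\log\nu\ge0$ over the eigenvalues $\nu$ of $B^{-1}A$. In particular,

$$A\succeq e^{-1-\Psi(A,B)}B. \tag{2}$$

We treat Type-I updates. The results of Sections 2 and 3 apply to Type-II updates, which estimate the inverse Hessian, after exchanging $S$ and $Y$.

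### 1.2 Related work

#### 1.2.1 Weighted secant equations

Goldfarb (1970) derived BFGS by using the new matrix as the weight, for one exact secant equation. Gratton et al. (2015) and Irwin and Haber (2023) penalize secant equations under a prescribed weight. This does not give positive definiteness for all data.

The closest constructions minimize $\|B^{-1/2}(BS-Y)\|^2$ over $B\succ0$, possibly with a regularizer. They include the preconditioner of Li (2018), soft quasi-Newton (Berglund et al., 2024; see also Ko et al., 2026), and the covariance update of Cai et al. (2024). These are already positive definite and affine invariant. However, their minimizers see the data only through $SS^T$ and $YY^T$, so noise in $Y$ does not average out.

We instead freeze the weight while minimizing, and then require it to equal the minimizer. Quasi-likelihood estimation rests on the same principle (Wedderburn, 1974).

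#### 1.2.2 Convergence guarantees

Block BFGS converges globally and superlinearly, but uses Hessian-vector products and filters its steps (Gao and Goldfarb, 2018). With gradient differences, Lee and Sun (2025) obtain local superlinear convergence after symmetrization and a diagonal shift. Scieur (2023) obtains global sublinear rates through cubic regularization. DFP itself can fail on a strongly convex function under the strong Wolfe conditions (Liu et al., 2026).

For noisy gradients, Xie et al. (2020) lengthen the secants according to the noise level, and their rate depends on the condition number. The rates of Irwin and Haber (2023) and Berglund et al. (2024) rest on eigenvalue bounds for the estimates.

The use of $\Psi$ as a potential is due to Byrd and Nocedal (1989). Turning such a potential into an explicit rate follows Rodomanov and Nesterov (2022).

### 1.3 Contributions

Scieur et al. (2021, Appendix C) suggest feeding each estimate back as the next preconditioner, written there with one-sided weights, and leave its convergence open. We ask about the matrix that such a process would be looking for.

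> *Can a symmetric multisecant estimate be its own preconditioner?*

> *If so, how much is lost compared with preconditioning by the true Hessian?*

Our answers are the following.

- Such an estimate exists and is unique for all data (Theorem 1). Algorithm 1 computes it, whereas successive preconditioning can fail (Proposition 2).
- It satisfies an exact error identity in the metric of every candidate Hessian, and this characterizes it (Theorem 2).
- Its risk under random noise is at most that of the ideally preconditioned fit, up to a term that vanishes with $\lambda$ (Corollary 1). Under arbitrary noise, the estimate and its inverse obey a sharp spectral bound (Theorem 3).
- It gives global and superlinear convergence for every finite memory and every $\lambda>0$, without discarding any secant from the window (Theorem 4).
- With unit steps on quadratics, it tolerates adversarial gradient errors of constant relative size, at the optimal asymptotic rate up to an absolute factor (Theorem 5).

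**Organization of the paper.** Section 2 constructs the update, Section 3 studies its robustness, and Section 4 gives convergence rates. All proofs are in the appendices.

---

**Algorithm 1: Type-I self-preconditioned update**

**Input:** $B_{\rm ref}=H_{\rm ref}^{-1}\succ0$, matrices $S\neq0$ and $Y$, and $\lambda>0$.

1. If $S$ has dependent columns, replace $(S,Y)$ by $(SV,YV)$, where the columns of $V$ are an orthonormal basis of the row space of $S$.
2. Set $G=S^TY$ and find the solution $P\succ0$ of
$$2P^2-GP-PG^T+\lambda P=\lambda S^TB_{\rm ref}S. \tag{3}$$
3. Set $Z=(\lambda B_{\rm ref}S+YP)(2P-G^T+\lambda I)^{-1}$ and $\Pi=I-ZP^{-1}S^T$.
4. Return
$$B=\Pi B_{\rm ref}\Pi^T+ZP^{-1}Z^T,$$
$$B^{-1}=H_{\rm ref}-H_{\rm ref}Z(Z^TH_{\rm ref}Z)^{-1}Z^TH_{\rm ref}+SP^{-1}S^T.$$

---

## 2 Self-Preconditioned Updates

### 2.1 Existence and Explicit Formula

The following theorem assumes nothing about rank, curvature or consistency of the data.

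**Theorem 1.** *For all $S,Y\in\mathbb R^{d\times m}$, $B_{\rm ref}\succ0$ and $\lambda>0$, there is exactly one $B\succ0$ with $F(B)=B$. We denote it by $\mathcal U_\lambda(B_{\rm ref};S,Y)$. It is the unique positive definite solution of*

$$\lambda(B_{\rm ref}-B)=ZR^T+RZ^T,\qquad Z=BS,\quad R=BS-Y. \tag{4}$$

*It equals $B_{\rm ref}$ if $S=0$, and is otherwise returned by Algorithm 1. For every invertible $T$,*

$$\mathcal U_\lambda(T^{-T}B_{\rm ref}T^{-1};TS,T^{-T}Y)=T^{-T}\,\mathcal U_\lambda(B_{\rm ref};S,Y)\,T^{-1}. \tag{5}$$

Step 4 is Schnabel's multisecant DFP formula, applied to corrected gradient differences $Z$. The correction makes $S^TZ=P$ symmetric and positive definite.

Equation (3) is an algebraic Riccati equation, which is solved by one Schur decomposition of size $2m$ (Laub, 1979). For $m\le d$ and diagonal $B_{\rm ref}$, a product $B^{-1}v$ thus costs $O(m^2d)$, as it does for $F(I)$. When $G$ is symmetric, and in particular when $m=1$, completing the square gives

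$$P=K+\Big(K^2+\frac\lambda2S^TB_{\rm ref}S\Big)^{1/2},\qquad K=\frac G2-\frac\lambda4I.$$

### 2.2 DFP and BFGS as Limits

**Proposition 1.** *Suppose that all eigenvalues of $G=S^TY$ have positive real part. As $\lambda\to0$, the update converges to the matrix of Step 4 with $Z=YG^{-1}P$, where $P\succ0$ is determined by*

$$P^{-1}G+G^TP^{-1}=2I.$$

If $G$ is also symmetric, then $P=G$ and $Z=Y$. We recover multisecant DFP for Type-I and multisecant BFGS for Type-II. For $m=1$, the hypothesis is the usual curvature condition $s^Ty>0$.

### 2.3 Successive Preconditioning

**Proposition 2.** *Let $B=\mathcal U_\lambda(B_{\rm ref};S,Y)$, and consider the iteration $W_{i+1}=F(W_i)$.*

1. *If $\|B^{-1/2}(BS-Y)\|_2^2<\lambda/2$, it converges to $B$ from every $W_0$ close enough to $B$.*
2. *There are two consecutive secant pairs of a smooth strongly convex function on $\mathbb R^2$ with the following property. For $B_{\rm ref}=I$ and every $\lambda<1$, the iteration leaves the positive definite cone from every $W_0\succ0$ that is not a multiple of $I$.*

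## 3 Robustness in Every Metric

Suppose for a moment that the Hessian $Q$ is known, and let $B=F(Q)$. Write $\Phi(A,A')=\frac12\|Q^{-1/2}(A-A')Q^{-1/2}\|^2$. Since (1) is a least-squares problem, Pythagoras' theorem gives

$$\lambda\Phi(B,Q)+\lambda\Phi(B_{\rm ref},B)+\|(B-Q)S\|_{Q^{-1}}^2+\|BS-Y\|^2_{Q^{-1}}=\lambda\Phi(B_{\rm ref},Q)+\|QS-Y\|^2_{Q^{-1}}.$$

This controls relative errors with no condition number, but each $Q$ requires its own estimate. Our main result is that a single estimate works for all $Q$, with the same constants, once $\Phi$ is replaced by $\Psi$. The two agree to second order near $Q$.

**Theorem 2.** *Let $B=\mathcal U_\lambda(B_{\rm ref};S,Y)$. For every $Q\succ0$,*

$$\lambda\Psi(B,Q)+\lambda\Psi(B_{\rm ref},B)+\|(B-Q)S\|_{Q^{-1}}^2+\|BS-Y\|^2_{Q^{-1}}=\lambda\Psi(B_{\rm ref},Q)+\|QS-Y\|^2_{Q^{-1}}. \tag{6}$$

*No other $B\succ0$ satisfies (6) for all $Q\succ0$, even with "$\le$" in place of "$=$".*

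### 3.1 Random Noise

**Corollary 1.** *Let $S$ be a fixed matrix of rank $r$, and let $Y=QS+Q^{1/2}N$ with $Q\succ0$. Suppose that $\mathbb E\langle N,A\rangle^2\le\sigma^2\|A\|^2$ for all $A\in\mathbb R^{d\times m}$. Then $B=\mathcal U_\lambda(B_{\rm ref};S,Y)$ satisfies*

$$\mathbb E\,\|(B-Q)S\|^2_{Q^{-1}}\le\sigma^2\Big(dr-\frac{r(r-1)}2\Big)+\lambda\Psi(B_{\rm ref},Q).$$

This scaling of the noise is natural for well-specified likelihood models, where the gradient covariance equals the Hessian at the true parameter.

Suppose that the entries of $N$ are centered and uncorrelated, with variance $\sigma^2$. The first term is then exactly the risk of $F(Q)$ as $\lambda\to0$, which is the best linear unbiased fit by the Gauss–Markov theorem. Not knowing $Q$ therefore costs nothing as $\lambda\to0$, for any number of secants and any noise level.

Neither of the two closest updates has this property.

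- **Fixed weights lose a factor of order $\kappa$.** Take $S=I_2$, $Q=\operatorname{diag}(\kappa,1)$ and $\lambda\to0$. Then $F(I)=(Y+Y^T)/2$ has risk $\sigma^2\big(2+\frac{(\kappa+1)^2}{4\kappa}\big)$, while our bound is $3\sigma^2$. A change of variables gives the same example for any fixed $W$.
- **Minimizing through the weight loses a factor of order $m$.** Take $d=1$, $Q=1$, $S=(1,\dots,1)$ and Gaussian noise. The minimizer of $\|B^{-1/2}(BS-Y)\|$ is $\|Y\|/\|S\|$, which tends to $\sqrt{1+\sigma^2}$. Its risk grows linearly in $m$, while our bound is $\sigma^2$.

### 3.2 Arbitrary Noise

**Theorem 3.** *Let $Q\succ0$ and $\ell Q\preceq B_{\rm ref}\preceq uQ$, with $0<\ell\le1\le u$. Set $\delta=\|Q^{-1/2}(Y-QS)\|_2$, and define $\theta\ge1$ by*

$$\theta+\theta^{-1}=2+\frac{\delta^2}{2\lambda}.$$

*Then*

$$\frac\ell\theta\,Q\preceq\mathcal U_\lambda(B_{\rm ref};S,Y)\preceq u\theta\,Q.$$

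*For $\ell=u=1$ and all $\delta,\lambda>0$, each bound is attained by some data.*

We have $\log\theta\le\delta/\sqrt{2\lambda}$ and $\theta\le2+\delta^2/(2\lambda)$. The theorem controls both $B$ and $B^{-1}$, and it involves neither the dimension nor the singular values of $S$.

It also covers nonconvex functions. Suppose that $\nabla f$ is $L$-Lipschitz, $B_{\rm ref}=LI$, and each secant pair is divided by the length of its step. Taking $Q=LI$ shows that the estimate stays within a factor $2+2mL/\lambda$ of $LI$.

## 4 Rates of Convergence

We now use the previous estimate as the reference. Write $g_k$ for the gradient returned at $x_k$, and set $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The methods stop if $g_k=0$.

### 4.1 Any Memory

Let the columns of $S_k$ and $Y_k$ be $s_j/\|s_j\|$ and $y_j/\|s_j\|$ for $j\in J_k=\{j\ge0:\ k-m<j\le k\}$. With exact gradients, consider

$$x_{k+1}=x_k-\eta_kB_k^{-1}g_k,\qquad B_{k+1}=\mathcal U_\lambda(B_k;S_k,Y_k). \tag{7}$$

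The step size $\eta_k$ comes from Armijo backtracking started at $1$, or from a Wolfe line search. The sufficient decrease constant is below $1/2$.

**Theorem 4.** *Let $f\in C^2$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. For all $m\ge1$, $\lambda>0$, $B_0\succ0$ and $x_0$, the iterates (7) converge R-linearly to the minimizer $x_\star$.*

*Suppose also that $\nabla^2f$ is Lipschitz and that the unit step is taken whenever it is acceptable. Then $\eta_k=1$ for all large $k$, and the convergence is Q-superlinear, with*

$$\sum_k\frac{\|x_{k+1}-x_\star\|^2}{\|x_k-x_\star\|^2}<\infty.$$

For $m=1$, the limit $\lambda\to0$ of the update is DFP. Any positive $\lambda$ thus rules out the failure found by Liu et al. (2026).

### 4.2 Unit Steps and Corrupted Gradients

The next method uses one secant per update. It needs no line search, function values or noise estimate:

$$x_{k+1}=x_k-B_k^{-1}g_k,\qquad B_{k+1}=\mathcal U_{\lambda_k}(B_k;s_k,y_k),\qquad\lambda_k=s_k^TB_ks_k+|s_k^Ty_k|. \tag{8}$$

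**Theorem 5.** *Let $Q\succ0$, and suppose that the vectors $g_k$ satisfy*

$$\|g_k-Q(x_k-x_\star)\|_{Q^{-1}}\le\alpha_k\|x_k-x_\star\|_Q,\qquad\alpha_k\le\tfrac1{25}.$$

*Set $E_n=\Psi(B_0,Q)+220\sum_{k=0}^n\alpha_k^2$. For all $B_0\succ0$, $x_0$ and $n\ge1$, the iterates (8) satisfy*

$$\|x_n-x_\star\|_Q\le e^{E_n}\Big(\frac{5\cdot10^4\,E_n}{n}\Big)^{n/2}\|x_0-x_\star\|_Q.$$

The errors may be adversarial and may make $s_k^Ty_k$ negative. We have not optimized the constants.

If $\alpha_k\to0$, the convergence is superlinear. If $\alpha_k\le\alpha$, the asymptotic contraction factor is $O(\alpha)$, independently of $d$ and of the condition number $\kappa$ of $Q$. For $\alpha$ below an absolute constant, relative accuracy $\varepsilon$ takes $O(\Psi(B_0,Q)+\log(1/\varepsilon))$ steps. For $B_0=\lambda_{\min}(Q)I$, we have $\Psi(B_0,Q)\le d\log\kappa$.

The order $\alpha$ is optimal among deterministic methods, even when $d=1$ and $Q=1$ is known. Suppose that $x_\star$ is known to lie in an interval, and let $b$ be the endpoint farthest from the query $x$. The answer $(1-\alpha)(x-b)$ is consistent with a subinterval of relative length $\alpha/(1+\alpha)$ ending at $b$.

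## 5 Discussion and Future Directions

Requiring the estimate to be its own preconditioner turns the regularized symmetric Procrustes problem into a Riccati equation. Positive definiteness and affine invariance follow without constraints or projections, and the averaging property of least squares is kept.

Several questions remain open. Corollary 1 shows the benefit of many secants, but assumes that the steps do not depend on the noise. Theorem 4 allows any memory, but does not show that more memory gives a better rate. Theorem 5 is limited to one secant per update, and it allows the error to grow during the first $O(\Psi(B_0,Q))$ steps. Finally, we report no experiments, so the practical choice of $\lambda$ remains to be studied.

## A The Self-Preconditioned Procrustes Problem

Call a matrix *stable* if all its eigenvalues have negative real part. We use the following classical result.

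**Fact** (Kučera, 1972). *Let $C\succ0$, and suppose that $A-MK$ is stable for some $K$. Then the equation $A^TB+BA-BMM^TB+C=0$ has exactly one positive semidefinite solution. This solution is positive definite, and $A-MM^TB$ is stable.*

### A.1 Proof of Theorem 1

**Existence and uniqueness.** Problem (1) is strictly convex. Multiply its optimality condition by $W$ on both sides. This shows that $B=F(W)$ is the unique symmetric solution of

$$(BS-Y)S^TW+WS(BS-Y)^T+\lambda(B-B_{\rm ref})=0. \tag{9}$$

Hence, for $B\succ0$, the equation $F(B)=B$ is equivalent to (4). In turn, (4) is the equation of the Fact with

$$A=SY^T-\tfrac\lambda2I,\qquad M=\sqrt2\,S,\qquad C=\lambda B_{\rm ref}.$$

The choice $K=Y^T/\sqrt2$ gives $A-MK=-\frac\lambda2I$, so the Fact applies to all data. Multiplying (4) by $T^{-T}$ on the left and $T^{-1}$ on the right proves (5).

**Formula.** Equation (4) depends on the data only through $SS^T$ and $YS^T$, which Step 1 preserves. We may therefore assume that $S$ has independent columns. Put $P=S^TBS\succ0$. Multiplying (4) by $S$ on the right gives

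$$Z(2P-G^T+\lambda I)=\lambda B_{\rm ref}S+YP.$$

Multiplying this by $S^T$ on the left gives (3).

Equation (3) is (4) for the data $(I,G)$ and the reference $S^TB_{\rm ref}S$. By the Fact, it determines $P$, and $G^T-\frac\lambda2I-2P$ is stable. Thus $2P-G^T+\lambda I$ is invertible, which justifies Step 3.

Since $\Pi Z=0$, equation (4) gives

$$\Pi B_{\rm ref}\Pi^T=\Pi B\Pi^T=B-ZP^{-1}Z^T.$$

This is the formula for $B$.

Let $H$ be the claimed inverse. Then $BHZ=BS=Z$. If $Z^Tw=0$, then $Bw=\Pi B_{\rm ref}w$ and $HB_{\rm ref}w=w+SP^{-1}S^TB_{\rm ref}w$. It follows that $BHB_{\rm ref}w=B_{\rm ref}w$. These vectors $B_{\rm ref}w$ and the columns of $Z$ span $\mathbb R^d$, so $BH=I$. ∎

### A.2 Proof of Proposition 1

With $X=P^{-1}$, equation (3) reads

$$XG+G^TX=2I+\lambda(X-XS^TB_{\rm ref}SX).$$

Since $-G$ is stable, Lyapunov's theorem shows that $X\mapsto XG+G^TX$ is invertible on symmetric matrices, and that the solution for $\lambda=0$ is positive definite. The implicit function theorem extends this solution continuously to small $\lambda$. By uniqueness, the extension is the solution used in Algorithm 1.

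At $\lambda=0$ we have $2P-G^T=P^{-1}GP$. Step 3 therefore gives $Z\to YG^{-1}P$. ∎

### A.3 Proof of Proposition 2

**Part 1.** Equation (9) is invariant under the change of variables in (5), with $W$ transformed like $B$. We may thus assume $B=I$. Differentiating (9) at $W=I$ in the direction $\dot W$ gives

$$\dot FSS^T+SS^T\dot F+\lambda\dot F=-RS^T\dot W-\dot WSR^T.$$

Define the norm $|X|^2=2\|XS\|^2+\lambda\|X\|^2$. The inner product with $\dot F$ yields

$$|\dot F|^2=-2\langle\dot FR,\dot WS\rangle\le\sqrt{2/\lambda}\,\|R\|_2\,|\dot F|\,|\dot W|.$$

Hence the smooth map $F$ is a contraction near $B$.

**Part 2.** Consider the following points, gradients and values.

| $i$ | $x_i$ | $g_i$ | $f_i$ |
|---|---|---|---|
| 0 | $(0,0)$ | $(0,0)$ | $0$ |
| 1 | $(1,0)$ | $(1,3/2)$ | $1/8$ |
| 2 | $(1,1)$ | $(-1/2,5/2)$ | $7/4$ |

All six inequalities $f_j>f_i+g_i^T(x_j-x_i)$, $i\ne j$, hold. For small $\mu>0$, the strongly convex function

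$$\max_i\Big\{f_i+g_i^T(x-x_i)+\frac\mu2\|x-x_i\|^2\Big\}$$

therefore equals its $i$th piece near $x_i$. Convolution with a narrow symmetric mollifier makes it smooth and preserves the three gradients.

The secant data are $S=I$ and $Y=I+\frac32J$, where $J$ is the rotation by $\pi/2$. Write $W=wI+V$, with $V$ symmetric and traceless. Then $JV=-VJ$, so $JV$ is symmetric, traceless and anticommutes with $V$. Substitution in (9) shows that

$$F(wI+V)=I+\frac{3}{2w+\lambda}JV.$$

After one step we have $w=1$ and $V\ne0$. Each further step multiplies $\|V\|_2$ by $3/(2+\lambda)>1$, whereas $I+V\succ0$ requires $\|V\|_2<1$. ∎

## B Robustness Analysis

### B.1 Proof of Theorem 2

Let $B\succ0$ be arbitrary, and put $Z=BS$ and $R=Z-Y$. The logarithms cancel in

$$\Psi(B_{\rm ref},Q)-\Psi(B,Q)-\Psi(B_{\rm ref},B)=\operatorname{tr}\big[(Q^{-1}-B^{-1})(B_{\rm ref}-B)\big].$$

Since $B^{-1}Z=S$, we also have

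$$\begin{aligned}\operatorname{tr}\big[(Q^{-1}-B^{-1})(ZR^T+RZ^T)\big]&=2\operatorname{tr}\big[(Z-QS)^TQ^{-1}R\big]\\&=\|Z-QS\|_{Q^{-1}}^2+\|R\|^2_{Q^{-1}}-\|Y-QS\|^2_{Q^{-1}}.\end{aligned}$$

The right side of (6) minus its left side is therefore

$$\operatorname{tr}\big[(Q^{-1}-B^{-1})\,\mathcal E\big],\qquad\mathcal E=\lambda(B_{\rm ref}-B)-ZR^T-RZ^T.$$

For the self-preconditioned update, $\mathcal E=0$ by (4), which proves (6).

Conversely, $Q^{-1}-B^{-1}$ covers a neighborhood of zero among symmetric matrices as $Q$ varies. If the trace is always nonnegative, then $\mathcal E=0$, and Theorem 1 identifies $B$. ∎

### B.2 Proof of Corollary 1

By (5), assume $Q=I$. The space $\mathcal V=\{XS:X=X^T\}$ has dimension

$$\frac{d(d+1)}2-\frac{(d-r)(d-r+1)}2=dr-\frac{r(r-1)}2.$$

Let $N_{\mathcal V}$ be the orthogonal projection of $N$ onto $\mathcal V$. We have $BS-Y=(B-I)S-N$ and $(B-I)S\in\mathcal V$, so $\|BS-Y\|^2\ge\|N\|^2-\|N_{\mathcal V}\|^2$. Thus (6) gives

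$$\|(B-I)S\|^2\le\lambda\Psi(B_{\rm ref},I)+\|N_{\mathcal V}\|^2.$$

Expanding in an orthonormal basis of $\mathcal V$ shows that $\mathbb E\|N_{\mathcal V}\|^2\le\sigma^2\dim\mathcal V$. ∎

### B.3 Proof of Theorem 3

By (5), assume $Q=I$. Let $Bv=bv$ with $\|v\|=1$ and $b\ne1$. Put $b_0=v^TB_{\rm ref}v\in[\ell,u]$ and $\tau=\|S^Tv\|$. Evaluating (4) at $v$ gives

$$\lambda(b-b_0)=2b\big(v^TS(Y-S)^Tv-(b-1)\tau^2\big).$$

Multiply by $(b-1)/b$ and put $t=|b-1|\tau$. The right side becomes at most $2(t\delta-t^2)\le\delta^2/2$. Hence

$$\frac{(b-b_0)(b-1)}b\le\frac{\delta^2}{2\lambda}=(\theta-1)(1-\theta^{-1}).$$

If $b>u\theta$, then $b-b_0>\theta-1$ and $1-b^{-1}>1-\theta^{-1}$, a contradiction. If $b<\ell/\theta$, then $b_0/b-1>\theta-1$ and $1-b>1-\theta^{-1}$, again a contradiction.

For sharpness, take $d=m=1$, $B_{\rm ref}=Q=1$ and $b\in\{\theta,\theta^{-1}\}$. Then $B=b$ solves (4) for $S=\delta/(2|b-1|)$ and $Y=S+\operatorname{sign}(b-1)\delta$. ∎

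## C Convergence Analysis

Throughout this appendix, $\Delta_k=\Psi(B_k,B_{k+1})$.

### C.1 Proof of Theorem 4

Put $p_k=-B_k^{-1}g_k$. We use two standard results.

- Both line searches give, for some fixed $c>0$ (Byrd and Nocedal, 1989),
$$f(x_k)-f(x_{k+1})\ge c\min\Big\{|g_k^Tp_k|,\ \frac{(g_k^Tp_k)^2}{\|p_k\|^2}\Big\}. \tag{10}$$
- If $x_k\to x_\star$ and $\|(B_k-\nabla^2f(x_\star))p_k\|=o(\|p_k\|)$, then the unit step is acceptable for all large $k$ (Dennis and Moré, 1977).

Write $\hat s_j,\hat y_j$ for the normalized columns. They satisfy $\hat s_j^T\hat y_j\ge\mu$ and $\|\hat y_j\|^2\le L\,\hat s_j^T\hat y_j$. Let $Z_k=B_{k+1}S_k$ and $R_k=Z_k-Y_k$. By (4),

$$\|B_k-B_{k+1}\|\le\frac2\lambda\|Z_k\|\,\|R_k\|,\qquad\text{and also}\qquad\|Y_k\|\le\sqrt m\,L. \tag{11}$$

All constants below are positive and independent of $k$ and $n$.

**Averaged bounds.** For each column $z=B_{k+1}\hat s_j$ of $Z_k$,

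$$\frac{\|z-L\hat s_j\|^2-\|\hat y_j-L\hat s_j\|^2}L\ge\frac{\|z\|^2}L-2\hat s_j^Tz+\mu.$$

Put $A_k=\operatorname{tr}(S_k^TZ_k)$, so that $0\le A_k\le\sqrt m\|Z_k\|$. Summing (6) with $Q=LI$ gives

$$\sum_{k<n}\Big(\lambda\Delta_k+\frac{\|Z_k\|^2}L+\mu\Big)\le\lambda\Psi(B_0,LI)+2\sum_{k<n}A_k.$$

We also have $2A_k\le\|Z_k\|^2/(2L)+2mL$. For all large $n$, it follows that

$$\sum_{k<n}\big(\Delta_k+\|Z_k\|^2\big)\le C_1n,\qquad\sum_{k<n}A_k\ge\frac{\mu n}3.$$

**A fixed fraction of good steps.** The indices $k<n$ with $A_k\ge\mu/6$ contribute at least $\mu n/6$ to the second sum. Since $\sum_{k<n}A_k^2\le mC_1n$, the Cauchy–Schwarz inequality shows that there are at least $c_1n$ of them.

Set $K=2mC_1/c_1$. At most $c_1n/2$ indices $k<n$ have $\Delta_i+\|Z_i\|^2>K$ for some $i\in J_k$. Discard these.

For each of the at least $c_1n/2$ remaining indices $k$, some $j\in J_k$ has $\hat s_j^TB_{k+1}\hat s_j\ge\mu/(6m)$. By (2), $B_j\succeq e^{-m(1+K)}B_{k+1}$. Moreover, $B_{j+1}\hat s_j$ is a column of $Z_j$. Together with (11), this gives

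$$\hat s_j^TB_j\hat s_j\ge c_2,\qquad\|B_j\hat s_j\|\le C_2.$$

Each $j$ arises from at most $m$ indices $k$. These two bounds therefore hold for at least $c_1n/(2m)$ indices $j<n$.

At such an index, $|g_j^Tp_j|\ge c_2\|p_j\|^2$ and $\|p_j\|\ge\|g_j\|/C_2$. By (10) and strong convexity, the step reduces $f-f(x_\star)$ by a fixed factor. No step increases $f$, so the convergence is R-linear.

**Superlinear rate.** Now take $Q=\nabla^2f(x_\star)$. Since the Hessian is Lipschitz, the numbers $\epsilon_k=\|\hat y_k-Q\hat s_k\|$ decay geometrically. Summing (6) shows that $\|R_k\|$ and $\|(B_{k+1}-Q)S_k\|$ are square summable. In particular, $Z_k=R_k+Y_k$ is bounded.

By (11), the numbers $\beta_k=\|(B_k-Q)\hat s_k\|$ are square summable too. Hence $\eta_k=1$ for large $k$, and then $g_{k+1}=y_k-B_ks_k$. It follows that

$$\mu\|x_{k+1}-x_\star\|\le\|g_{k+1}\|\le(\beta_k+\epsilon_k)\big(\|x_k-x_\star\|+\|x_{k+1}-x_\star\|\big).$$

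For large $k$, the ratio of consecutive errors is thus at most $2(\beta_k+\epsilon_k)/\mu$. ∎

### C.2 Proof of Theorem 5

By (5), assume $Q=I$. Fix $k$ and divide all vectors of this step by $\sqrt{\lambda_k}$, so that (4) holds with $\lambda=1$. In these units, write

$$s=s_k,\qquad y=y_k,\qquad v=x_k-x_\star,\qquad v_+=v+s,$$

$$p=B_ks=-g_k,\qquad z=B_{k+1}s,\qquad r=z-y.$$

Define the scalars

$$a_0=s^Tp,\qquad a=s^Tz,\qquad t=s^Ty,\qquad\rho=s^Tr=a-t,$$

and let $h=h_k\ge0$ be given by $h^2=\|z-s\|^2+\|r\|^2$. Then $a_0>0$, $a>0$ and $a_0+|t|=1$. Equation (4) gives

$$p-z=\rho z+ar,\qquad a_0=a(1+2\rho).$$

**Error before the update.** The second equation shows that $\rho>-1/2$. If $\rho\ge0$, then $a\le a_0$ and $\rho\le a_0+|t|=1$. If $\rho<0$, then $a<t\le1$. In both cases $a\le1$ and $|\rho|\le1$.

We have $\|s\|^2=a-s^T(z-s)$ and $\|z\|^2=a+z^T(z-s)$. Therefore $\|s\|\le1+h$ and $\|z\|\le1+h$, and

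$$|\rho|\,\|z\|\le\min\{1,\ h(1+h)\}(1+h)\le4h.$$

This gives $\|p-s\|\le6h$ and $\|p\|\le1+7h$. Since $v_+=(s-p)-(g_k-v)$,

$$\|v_+\|\le6h+\alpha_k\|v\|. \tag{12}$$

**Absorbing the noise.** We have $\|v\|\le\frac{25}{24}\|p\|$. Together with (12), this bounds both $\|v\|$ and $\|v_+\|$ by $\frac{25}{24}(1+7h)$. Using $(1+7h)^2\le50(1+h^2)$, we obtain

$$\|y-s\|^2\le\big(\alpha_k\|v\|+\alpha_{k+1}\|v_+\|\big)^2\le110(\alpha_k^2+\alpha_{k+1}^2)(1+h^2)\le110(\alpha_k^2+\alpha_{k+1}^2)+\frac{h^2}2.$$

Identity (6) reads $\Psi(B_{k+1},I)+\Delta_k+h^2=\Psi(B_k,I)+\|y-s\|^2$. Summing over $k$ gives

$$\sum_{k<n}\Big(\Delta_k+\frac{h_k^2}2\Big)\le E_n. \tag{13}$$

**A lower bound on $\|v\|$.** We claim that

$$\|v\|^{-1}\le12(1+h)e^{\Delta_k}. \tag{14}$$

Suppose first that $t\ge0$. If $a_0<1/4$, then $t>3/4$, and so $a=t+\rho>1/4$. By (2), it follows that $a_0\ge\frac14e^{-1-\Delta_k}$, and this is also true when $a_0\ge1/4$. On the other hand, $a_0\le\|s\|\|p\|\le\frac{26}{25}(1+h)\|v\|$. These two bounds give (14).

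Suppose next that $t<0$. Then $\|s\|^2=t-s^T(y-s)<\|s\|\|y-s\|$. Hence $\|s\|<\frac1{25}(2\|v\|+\|s\|)$, that is, $\|s\|<\|v\|/12$. Therefore

$$1=a_0-t=-s^Tg_{k+1}\le\tfrac{26}{25}\|s\|\big(\|v\|+\|s\|\big)\le\|v\|^2,$$

which again gives (14).

**Conclusion.** Combine (12), (14) and the elementary bound $1+h\le1.35\,e^{h^2/2}$ to get

$$\frac{\|x_{k+1}-x_\star\|}{\|x_k-x_\star\|}\le\alpha_k+72h_k(1+h_k)e^{\Delta_k}\le100(\alpha_k+h_k)\,e^{\Delta_k+h_k^2/2}.$$

By (13), the product of the exponential factors over $k<n$ is at most $e^{E_n}$, and $\sum_{k<n}(\alpha_k+h_k)^2\le5E_n$. The arithmetic-geometric mean inequality then gives

$$\prod_{k<n}100(\alpha_k+h_k)\le\Big(\frac{5\cdot10^4E_n}n\Big)^{n/2},$$

which proves the theorem. ∎
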